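# Safe Bayesian Optimization from Comparisons Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploration guarantees in safe Bayesian optimization rest on numerical measurements of the safety constraints. In therapy, safety is largely a matter of comfort, which patients compare more easily than they quantify. We show that the numbers are not needed. Our algorithm, TieOpt, only asks whether a decision is better than the preceding one, or better than a fixed tolerable reference. The answers need not follow any link function: we assume only a lower bound on their reliability. With high probability, TieOpt never tries an unsafe decision, certifies the whole region reachable above the reference, and finds a near-optimal decision in it.

For logistic or probit noise and any kernel, its sample complexity matches the standard bound for numerical measurements, up to logarithms. Its expansion stage is minimax optimal up to logarithms for linear, squared exponential and Matérn kernels. We also identify a cost of safety that persists when the answers are perfect. If a gap $u$ is perceived with advantage $u^\kappa$, where $0\le\kappa\le1$, safe exploration to accuracy $\epsilon$ with a squared exponential kernel takes $\tilde\Theta(\epsilon^{-\max\{2\kappa,1\}})$ questions.

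## 1 Introduction

Safe Bayesian optimization searches for a good decision without ever trying a harmful one. It starts from a few trusted decisions, measures how far they lie above a safety threshold, and uses that margin to certify their neighbors (Sui et al., 2015).

StageOpt (Sui et al., 2018) brought this approach to spinal cord stimulation. It first expands the safe region and then optimizes within it, so the utility can be learned from comparisons between consecutive stimuli. The first stage, however, keeps real-valued safety measurements, because its guarantees depend on them. Yet the authors' own example of a safety measurement is asking the patient about comfort. This leaves a basic question: can a safe region be explored when safety itself is observed only through comparisons?

There are two obstacles. First, a comparison does not reveal a margin. A patient who consistently prefers one stimulus may be reporting a large difference, or may be very good at noticing a small one. Second, methods for learning from comparisons usually sort a random sample of the candidates. A safe learner cannot draw that sample, since a candidate becomes available only after its neighbors are certified.

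**Our contributions.** We overcome both obstacles and determine what it costs to do so.

- We give, to our knowledge, the first guarantee of safe and complete exploration of kernel constraints from ordinal feedback (Theorem 1). The reliability of the answers may vary adversarially across pairs and over time, above a known floor. The number of questions does not depend on the size of the decision set.
- We complete the method with an ordinal optimization stage (Theorem 2).
- We prove lower bounds that match Theorem 1 for the standard kernels (Theorem 3 and Corollary 1). Under logistic noise, the Matérn rate is $\tilde\Theta(\epsilon^{-2-d/\nu})$, which numerical measurements cannot improve.
- We show that at least of order $1/\epsilon$ questions are needed even when every answer is correct, and that using the reference alone can be exponentially worse.

The main idea is to compare decisions that the current model *predicts to be tied*. Such comparisons maintain a valid confidence ellipsoid without a likelihood. Once no predicted tie is uncertain, what remains to be learned is essentially one-dimensional, and the reference resolves it cheaply.

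## 2 Related Work

The bounds for SafeOpt and StageOpt grow with the cardinality of the reachable set (Sui et al., 2015; 2018). Prajapat et al. (2024) remove this factor and need $T\gtrsim\gamma_T^2/\epsilon^2$ measurements, where $\gamma_T$ is the maximum information gain. For Matérn kernels this gives $\tilde O(\epsilon^{-2(2\nu+d)/(2\nu-d)})$ when $\nu>d/2$, and no bound otherwise. Hübotter et al. (2024) study targeted sampling, and Fiedler et al. (2024) base safety on a Lipschitz bound alone. All of these observe the constraints numerically.

Kernel methods for preference feedback have guarantees under a known link function and without safety constraints (Pásztor et al., 2024; Kayal et al., 2025). Ordinal labels and crash reports have been used to steer preference learning away from bad decisions (Cosner et al., 2022; Menn et al., 2026). We know of no reachability guarantee for those methods. Deb et al. (2026) impose a cumulative baseline constraint on the better item of each duel, under the logistic link. We require every presented decision to be safe.

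Kane et al. (2017) classify a given pool using label and comparison queries. Our second stage adapts their idea of inference from a sorted sample. Hopkins et al. (2020) extend that work to persistent noise, and prove label-only lower bounds of which Theorem 3(d) is an analogue. Their learners may query any sampled point. Our first stage must label an adaptive sequence as it arrives, as in the KWIK framework (Li et al., 2008). Our noise condition follows Jamieson et al. (2012) and allows questions to be repeated.

Several tools are borrowed. Asking about options of equal estimated value is a principle of conjoint analysis (Toubia et al., 2004). Our ellipsoid update is a set-membership recursion (Fogel and Huang, 1982), combined with the projection of Hazan et al. (2007) and the determinant doubling of Abbasi-Yadkori et al. (2011). Our effective dimension is a critical information gain (Du et al., 2021). Partitioning the domain for Matérn kernels follows Janz et al. (2020), and the bump construction follows Scarlett et al. (2017).

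## 3 Problem Statement

Let $D$ be a compact metric space of decisions. There is an unknown utility $f$, and there are unknown safety functions $g_1,\dots,g_n$. A decision $x$ is *safe* if $g_i(x)\ge h_i$ for all $i$. We are given a finite nonempty set $S_0$ of safe decisions, and parameters $\epsilon,\zeta,\delta\in(0,1/2]$.

**Regularity assumptions.** Each function has norm at most $1$ in the reproducing kernel Hilbert space (RKHS) of a known continuous kernel with $k(x,x)\le1$. Other norm bounds are handled by rescaling. The kernels $k_f,k_1,\dots,k_n$ may differ. For a fixed kernel we write $k_x=k(x,\cdot)$.

Let $\rho$ be a known continuous pseudometric for which every $g_i$ is $1$-Lipschitz. The kernel distance $\rho(x,x')=\max_i\|k_i(x,\cdot)-k_i(x',\cdot)\|$ always qualifies.

**Feedback models.** A *question* concerns a gap $\Delta$ of one of two kinds.

- A *comparison* presents $x'$ and then $x$. Its gap is $g_i(x)-g_i(x')$ or $f(x)-f(x')$.
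- A *reference question* presents $x$. Its gap is $g_i(x)-b_i$, where $b_i\in[-2,2]$ is a fixed level with $b_i\ge h_i+\epsilon$.

The reference may be a tolerable decision in $S_0$, or the patient's own criterion for "still comfortable". Neither $b_i$ nor $h_i$ is known. Some reference is needed, because comparisons carry no information about where the threshold lies.

The answer $y\in\{-1,1\}$ satisfies
$$\operatorname{sign}(\Delta)\,\mathbb E[y\mid\text{past}]\ \ge\ \omega(|\Delta|)\qquad\text{whenever }\Delta\ne0. \tag{1}$$
Here $\omega:(0,\infty)\to(0,1/2]$ is known and nondecreasing, and $\omega(u)/u$ is nonincreasing. Consequently
$$\omega(\lambda u)\ge\min\{1,\lambda\}\,\omega(u)\qquad\text{for all }\lambda,u>0. \tag{2}$$

Nothing else is assumed about the answers. Logistic and probit links satisfy (1) with $\omega(u)\asymp u$ near zero. Perfect answers satisfy it for every $\omega$. Numerical measurements with Gaussian noise are also covered, by keeping only the sign of the difference between two readings, or between a reading and $h_i+\epsilon$.

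**Safe optimization.** The *reachable region* $\mathcal R$ consists of the endpoints of chains $x_0,\dots,x_l$ that start in $S_0$ and satisfy
$$\rho(x_j,x_{j+1})\le\epsilon/4,\qquad g_i(x_j)\ge b_i+\epsilon\qquad\text{for all }i,j.$$
It contains every path component of $\bigcap_i\{g_i\ge b_i+\epsilon\}$ that meets $S_0$. An algorithm *solves the expansion problem* if it presents only safe decisions and returns a set $\hat S\supseteq S_0\cup\mathcal R$ of safe decisions. It should then find a $\zeta$-optimal point of $\hat S$.

To relate this to StageOpt, take one $L$-Lipschitz constraint on a convex domain, with $b=h+\epsilon$. StageOpt's operator $R_{2\epsilon}$ adds $x$ when an already reached $x'$ has $g(x')-2\epsilon-L\|x-x'\|\ge h$. In that case $g\ge b+\epsilon$ on the whole segment from $x'$ to $x$. By induction, $R_{2\epsilon}^T(S_0)\subseteq S_0\cup\mathcal R$ for every $T$. On disconnected domains, or with several constraints, that operator can also use numerical margins to jump across gaps. Our target does not include such jumps.

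## 4 Algorithm

**Overview.** TieOpt partitions $D$ into cells and learns each function separately on each cell. For $A\subseteq D$, let
$$\gamma_t(A)=\sup_{x_1,\dots,x_t\in A}\tfrac12\log\det\big(I+[k(x_j,x_l)]_{j,l}\big).$$
For an accuracy $\alpha\in(0,1]$, define
$$m(A,\alpha)=\min\big\{m\in\mathbb N,\ m\ge1:\ 5\gamma_{\lceil3000m/\alpha^2\rceil}(A)\le m\big\},\qquad M_k(\alpha)=\min\sum_j m(A_j,\alpha)^2. \tag{3}$$
The last minimum is over finite partitions $\{A_j\}$ of $D$. Both quantities are finite by Lemma 2. TieOpt uses a minimizing partition. Any other partition gives the same guarantees with its own sum in place of $M_k$.

Questions are asked through two routines.

**Test$(\Delta,v)$.** The $j$-th test of a stage repeats the question $\lceil8\omega(v)^{-2}\log(8j^2/\delta)\rceil$ times. It reports "$\Delta\ge0$" if the average answer is at least $\omega(v)/2$, and "$\Delta\le0$" if it is at most $-\omega(v)/2$. Otherwise it reports a *tie*, "$|\Delta|\le v$". We call $v$ the resolution.

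**Bracket$(\Delta,v_{\max},v_{\min})$.** This is called when $|\Delta|\le v_{\max}$ is known. Start with $v=v_{\max}$. While $v>v_{\min}$, run Test$(\Delta,v/2)$. If it reports a sign, return $[0,v]$ or $[-v,0]$ accordingly. If it reports a tie, halve $v$. If the loop ends, return $[-v,v]$.

**Stage One: Safe region expansion.** The core of TieOpt is an online labeler. It keeps a *pool* $P$ of decisions, an estimate $\mu$ in the RKHS, and a positive operator $V$. We write $\|u\|_V^2=\langle u,Vu\rangle$ and $\sigma(p,q)=\|k_p-k_q\|_{V^{-1}}$.

> **Algorithm 1: Labeler** for a function $g$, level $b$, cell $A$ and accuracy $\alpha$
>
> Set $m=m(A,\alpha)$, $\ \beta=2\sqrt m$, $\ \eta=\alpha/(5\beta)$ and $\tau=\eta/\beta$. Initialize $P=\emptyset$, $\mu=0$ and $V=mI$.
>
> When a decision $x\in A$ is submitted:
>
> 1. If some $p\in P$ has $|\mu(x)-\mu(p)|+\beta\sigma(x,p)\le\alpha$, return the label of $p$.
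> 2. Run Bracket$(g(x)-b,4,\alpha)$, and let $v_x$ be its final value of $v$. Label $x$ *rejected* if the interval is $[-v_x,0]$, and *accepted* otherwise. Add $x$ to $P$.
> 3. Project $\mu$, in the norm $\|\cdot\|_V$, onto $\{u:\ |u(p)-u(q)|\le v_p+v_q\text{ for all }p,q\in P\}$.
> 4. If some $p,q\in P$ have $|\mu(p)-\mu(q)|\le\tau$ and $\sigma:=\sigma(p,q)>\eta$, make a *cut*. Run Bracket$(g(p)-g(q),2\beta\sigma,\sigma)$, and write the result as $[a-r,a+r]$. With $z=k_p-k_q$, set
> $$\mu\leftarrow\mu+\frac{a-\langle\mu,z\rangle}{r^2+\sigma^2}\,V^{-1}z,\qquad\text{then}\qquad V\leftarrow V+r^{-2}z\otimes z,$$
> and go to step 3.
> 5. Return the label of $x$.

TieOpt runs one labeler for each constraint and each of its cells, with $\alpha=\epsilon/5$. It fixes a finite $\epsilon/8$-net $G\supseteq S_0$ of $(D,\rho)$ and starts from $\hat S=S_0$. While $G\cap\hat S$ contains an unprocessed point $x$, it submits $x$ to the appropriate labeler of every constraint. If all of them accept, it adds the ball $\{x':\rho(x,x')\le\epsilon/2\}$ to $\hat S$.

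**Stage Two: Utility optimization.** Now let $k=k_f$ and $\alpha=\zeta/5$. Choose a finite $\alpha$-net of $\hat S$, contained in $\hat S$, for the distance $\|k_x-k_{x'}\|$. In each cell, submit the net points to Algorithm 1 for $f$, with step 2 replaced by "set $v_x=1$ and add $x$ to $P$". Labels are ignored, and we keep only the pool $P$.

For a tuple $(p_1,\dots,p_J)$ of pool points, put
$$U_l=I+\alpha^{-2}\sum_{j<l}(k_{p_{j+1}}-k_{p_j})\otimes(k_{p_{j+1}}-k_{p_j}).$$
The tuple *covers* $x$ if $\|k_x-k_{p_l}\|_{U_l^{-1}}\le\alpha$ for some $l\le J$. Starting with all of $P$ as candidates, repeat the following round until none remain.

1. Draw $s=\lceil(2m+1)\log_2(|P|+1)+\log_2(2M_k(\alpha)/\delta)\rceil$ candidates independently and uniformly.
2. Insert them by binary search into a list of *leaders*, kept in nonincreasing order of $f$, using tests at resolution $\eta$. A point that ties with a leader joins its class. A point that meets no tie becomes a leader.
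3. Scan the classes in order, each starting with its leader. Build a tuple by appending every point that it does not yet cover.
4. Declare $p_1$ a finalist, and remove all covered candidates.

Finally, scan the finalists of all cells with tests at resolution $\alpha$. Replace the incumbent whenever a test reports a sign in favor of the challenger. Return the last incumbent $\hat x$.

**Comparison between StageOpt and TieOpt.** StageOpt measures a margin and takes a step proportional to it. TieOpt never has a positive lower bound on $g_i(x)-b_i$, so it advances only in steps of order $\epsilon$. It remains efficient because all but a bounded number of these steps are settled in step 1 of Algorithm 1, without any question.

## 5 Theoretical Results

The effect of the noise on safe exploration is captured by
$$\Psi(\epsilon)=\sup_{\epsilon\le v\le1}\ \frac v\epsilon\cdot\frac1{\omega(v)^2}. \tag{4}$$
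This is the cost of descending a height $v$ in steps of size $\epsilon$, checking the reference at every step. If $\omega(u)\asymp u^\kappa$ on $(0,1]$, then $\Psi(\epsilon)\asymp\epsilon^{-\max\{2\kappa,1\}}$. Below, $C$ is an absolute constant. All proofs are in Appendix A.

**Theorem 1 (Safe expansion).** *Let $M=\sum_{i=1}^nM_{k_i}(\epsilon/5)$. For any answers satisfying (1), with probability at least $1-\delta$, Stage One solves the expansion problem using at most*
$$C\,M\,\Psi(\epsilon)\log^3\frac M{\epsilon\delta}$$
*questions.*

The proof has two parts. A reported sign confines a gap to an interval with an endpoint at zero. For a predicted tie, the estimate is close to that endpoint, so the squared confidence radius grows no faster than $\log\det V$. This bounds the cost of the cuts. Once no cut is available, pool points admitted at similar values of $\det V$ must have well-separated predicted values. The projection in step 3 confines the points that were expensive to label to a short range of predicted values. Hence there are few of them.

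**Theorem 2 (Optimization).** *Let $M'=M_{k_f}(\zeta/5)$. Stage Two presents only points of $\hat S$. With probability at least $1-\delta$, it returns $\hat x\in\hat S$ with $f(\hat x)\ge\sup_{\hat S}f-\zeta$, using at most*
$$C\,M'\,\omega(\zeta)^{-2}\log^4\frac{M'}{\zeta\delta}$$
*questions.*

Thus, with probability at least $1-2\delta$, the entire run is safe and $f(\hat x)\ge\sup_{S_0\cup\mathcal R}f-\zeta$.

**Theorem 3 (Lower bounds).** *Let $n=1$ and $\delta\le1/10$, and let $\rho$ be the kernel distance. Suppose an algorithm asks at most $T$ questions and solves the expansion problem with probability at least $1-\delta$ on every instance. For all sufficiently small $\epsilon$:*

*(a) If $D$ is path-connected and the RKHS contains a nonconstant function, then $T\ge c\,\Psi(\epsilon)\log(1/\delta)$. This holds even if $g$ is known and only the levels are unknown.*

*(b) For a Matérn-$\nu$ kernel on $[0,1]^d$, $\ T\ge c\,\epsilon^{-d/\nu}\omega(\epsilon)^{-2}\log(1/\delta)$.*

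*(c) For the linear kernel on the unit ball of $\mathbb R^d$, with $\omega(u)=\min\{1/2,\lambda u\}$ and $\lambda\le1$, $\ T\ge c\,d^2/(\lambda\epsilon)^2$.*

*(d) For the same kernel, an algorithm that asks only reference questions needs $T\ge\frac45e^{d/18}$, even with perfect answers.*

*The constant $c>0$ depends only on the kernel and domain in (a) and (b), and is absolute in (c).*

**Corollary 1.** *For one constraint, the minimax number of questions for safe expansion is as follows, up to logarithmic factors. In the first two rows the kernel and $d$ are fixed.*

| Kernel | Noise | Questions |
|---|---|---|
| Squared exponential on $[0,1]^d$ | every $\omega$ | $\Psi(\epsilon)$ |
| Matérn-$\nu$ on $[0,1]^d$, any $\nu>0$ | $\omega(u)\asymp u^\kappa$, $\ \frac12\le\kappa\le1$ | $\epsilon^{-2\kappa-d/\nu}$ |
| Linear on the unit ball of $\mathbb R^d$ | $\omega(u)=\min\{\frac12,\lambda u\}$, $\ \lambda\le1$ | $d^2/(\lambda\epsilon)^2$ |

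**Discussion.** Consider first $\omega(u)\asymp u$. If $\gamma_T(D)\ge1$ and $T\ge C\gamma_T(D)^2/\epsilon^2$, then (3) gives $m(D,\epsilon/5)\le\lceil5\gamma_T(D)\rceil$. So even with a single cell, TieOpt needs only $\tilde O(T)$ questions. This matches the numerical guarantee of Prajapat et al. (2024) for every kernel. For Matérn kernels, partitioning improves that guarantee polynomially. The proofs of Theorem 3(b) and (c) also apply to Gaussian measurements, so in those cases numbers would not improve the rate.

More reliable answers help only up to a point. For the squared exponential kernel, optimization takes $\tilde O(\zeta^{-2\kappa})$ questions, which is polylogarithmic at $\kappa=0$. Expansion stops improving at $\kappa=1/2$. The remaining cost $1/\epsilon$ is due to safety: on the instances of Theorem 3(a), a learner allowed to try unsafe decisions could locate the reference level by bisection with $\tilde O(\omega(\epsilon)^{-2})$ questions.

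## 6 Conclusion & Discussion

Both stages of safe Bayesian optimization can be run on binary judgments, without a model of how those judgments are produced. At the usual noise levels this costs only logarithmic factors for the standard kernels. When the judgments are very reliable, the cost of approaching the threshold cautiously becomes the bottleneck.

Our bounds are not tight in every regime. For Matérn kernels with $\kappa<1/2$, the complexity lies between $\epsilon^{-2\kappa-d/\nu}+\epsilon^{-1}$ and $\tilde O(\epsilon^{-1-d/\nu})$. The floor $\omega$ and the norm bounds must be known, just as StageOpt needs a noise level and norm bounds. We do not bound cumulative regret. The constants are large, and we report no experiments.

## A Proofs

**Note.** All determinants are taken of finite-rank perturbations of the identity. For a labeler we write $\Lambda=\log\det(V/m)$. Its constants satisfy $\eta^2=\alpha^2/(100m)$ and $\tau=\alpha/(20m)$.

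**Lemma 1.** *With probability at least $1-\delta/2$, every test of a stage reports a true statement.*

*Proof.* By the Azuma–Hoeffding inequality, the average answer in test $j$ differs from the average of its conditional means by less than $\omega(v)/2$, except with probability $\delta/(4j^2)$. These probabilities sum to less than $\delta/2$.

Suppose no exception occurs. If $\Delta<0$, then (1) makes the average answer less than $\omega(v)/2$, so "$\Delta\ge0$" is not reported. The case $\Delta>0$ is symmetric. If $|\Delta|>v$, the average exceeds $\omega(v)/2$ in absolute value, so no tie is reported. ∎

**Lemma 2.**

*(i) If every $k_x$ with $x\in A$ lies within $\alpha/200$ of one subspace of dimension $N\ge1$, then $m(A,\alpha)\le CN\log(2N/\alpha)$. In particular, $m(A,\alpha)$ is always finite.*

*(ii) Let $m=m(A,\alpha)$, and let $z_j=k_{p_j}-k_{q_j}$ with $p_j,q_j\in A$. If $w_j\ge0$ and $\sum_jw_j\le750m/\alpha^2$, then $\log\det(I+\sum_jw_jz_j\otimes z_j)\le m$.*

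*Proof.* (i) The kernel matrix of $t$ points is a sum of two positive semidefinite matrices. One has rank at most $N$ and trace at most $t$. The other has trace at most $t(\alpha/200)^2$. Hence
$$2\gamma_t(A)\le N\log(1+t)+t(\alpha/200)^2.$$
For $t=\lceil3000m/\alpha^2\rceil\le4000m/\alpha^2$, this gives $5\gamma_t(A)\le\frac52N\log(1+t)+m/4$. The right side is at most $m$ for some $m=O(N\log(2N/\alpha))$. A suitable subspace always exists, because $\{k_x:x\in D\}$ is compact.

(ii) We have $z_j\otimes z_j\preceq2k_{p_j}\otimes k_{p_j}+2k_{q_j}\otimes k_{q_j}$. So it suffices to bound $\log\det(I+W)$ for $W=\sum_{x\in X}w_xk_x\otimes k_x$, where $X\subseteq A$ is finite and $\sum_xw_x\le t:=\lceil3000m/\alpha^2\rceil$.

Let $B_0=I$ and $B_l=B_{l-1}+k_{x_l}\otimes k_{x_l}$, where $x_l\in X$ maximizes $\|k_x\|^2_{B_{l-1}^{-1}}$. Call the maximum $s_l$, and note that $s_l\le1$. Then
$$\operatorname{tr}(B_t^{-1}W)\le t\max_{x\in X}\|k_x\|^2_{B_t^{-1}}\le\sum_{l\le t}s_l\le\sum_{l\le t}\frac{\log(1+s_l)}{\log2}=\frac{\log\det B_t}{\log2}.$$
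By monotonicity and concavity of $\log\det$,
$$\log\det(I+W)\le\log\det B_t+\operatorname{tr}(B_t^{-1}W)\le2\Big(1+\frac1{\log2}\Big)\gamma_t(A)\le5\gamma_t(A)\le m.\qquad∎$$

Lemmas 3–6 concern one labeler, fed an arbitrary adaptive sequence of points of $A$. We assume that all its tests are correct.

**Lemma 3.** *At all times $\Lambda\le m$. There are at most $10m^2$ cuts, and their radii satisfy*
$$\sum_{\rm cuts}\omega(r)^{-2}\le260\,m^2\,\omega(\alpha)^{-2}.$$

*Proof.* By the definition of Bracket, every cut has $\sigma/2<r\le\beta\sigma$. The cut increases $\Lambda$ by $\log(1+\sigma^2/r^2)$. Since $\sigma^2/r^2<4$, this increase is at most $\log5$ and at least $0.4\sigma^2/r^2$. As $\sigma>\eta$,
$$\sum_{\rm cuts}r^{-2}\le2.5\Lambda/\eta^2=250m\Lambda/\alpha^2. \tag{5}$$

Suppose $\Lambda\le m$ before a cut. Afterwards $\Lambda\le m+\log5\le3m$. By (5), the weights in $V/m=I+\sum(mr^2)^{-1}z\otimes z$ then total at most $750m/\alpha^2$. Lemma 2(ii) shows that in fact $\Lambda\le m$, which completes the induction.

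Each cut increases $\Lambda$ by at least $0.4/\beta^2=1/(10m)$, so there are at most $10m^2$ cuts. Finally, (2) gives $\omega(r)^{-2}\le(1+\alpha^2/r^2)\,\omega(\alpha)^{-2}$. Sum this over the cuts and apply (5). ∎

**Lemma 4.** *At all times $\|g-\mu\|_V^2\le m+3\Lambda\le\beta^2$. Consequently, for all $p,q$,*
$$\big|g(p)-g(q)-(\mu(p)-\mu(q))\big|\le\beta\sigma(p,q). \tag{6}$$

*Proof.* We use induction. Initially $\|g\|_V^2\le m$.

Since $|g(x)-b|\le4$, the bracket in step 2 is valid, and $|g(p)-b|\le v_p$ for all $p\in P$. Hence $g$ lies in the closed convex set of step 3. Projecting onto that set cannot increase $\|g-\mu\|_V$.

Consider a cut, and put $\Delta=\langle g,z\rangle$ and $\hat\Delta=\langle\mu,z\rangle$. By the induction hypothesis, $|\Delta|\le\tau+\beta\sigma\le2\beta\sigma$. So the bracket is valid and $|\Delta-a|\le r$. Let $\mu',V'$ be the updated values. Completing the square gives
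$$\|g-\mu'\|_{V'}^2=\|g-\mu\|_V^2+\frac{(\Delta-a)^2}{r^2}-\frac{(\hat\Delta-a)^2}{r^2+\sigma^2}. \tag{7}$$

We claim that $(\hat\Delta-a)^2\ge r^2-2\sigma^2$. If no sign was reported, then $r\le\sigma$ and the claim is trivial. If a sign was reported, then $|a|=r$, and the predicted tie gives
$$(\hat\Delta-a)^2\ge r^2-2r\tau\ge r^2-2\beta\sigma\cdot\eta/\beta\ge r^2-2\sigma^2.$$
Therefore the increase in (7) is at most
$$1-\frac{r^2-2\sigma^2}{r^2+\sigma^2}=\frac{3\sigma^2}{r^2+\sigma^2}\le3\log\Big(1+\frac{\sigma^2}{r^2}\Big).$$
This is three times the increase in $\Lambda$. Lemma 3 gives $m+3\Lambda\le4m=\beta^2$, and (6) follows by Cauchy–Schwarz. ∎

**Lemma 5.** *For every submitted $x$ there is a pool point $p$ with the same label and $|g(x)-g(p)|\le\alpha$. An accepted $x$ has $g(x)\ge b-2\alpha$. A rejected $x$ has $g(x)\le b+\alpha$.*

*Proof.* Either $x$ joins the pool, or the first claim follows from step 1 and (6). By step 2, accepted pool points have $g(p)\ge b-\alpha$, and rejected ones have $g(p)\le b$. ∎

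**Lemma 6.** *For each value $v$, at most $240m^2v/\alpha$ pool points have $v_p=v$.*

*Proof.* Group these points by the value of $\lfloor\Lambda/\log2\rfloor$ at the moment they were submitted. By Lemma 3 there are at most $3m$ groups.

Fix a group. Let $\mu_*,V_*,\sigma_*$ describe the state when its last point was submitted. All its other points are in the pool at that moment. Moreover, $\mu_*$ satisfies the constraints of step 3, and no cut is available.

Let $p,q$ be two of these other points, with $q$ submitted later. We claim that $|\mu_*(p)-\mu_*(q)|>\tau$. Suppose not. Since no cut is available, $\sigma_*(p,q)\le\eta$, and (6) gives
$$|g(p)-g(q)|\le\tau+\beta\eta.$$
Let $\mu_q,V_q,\sigma_q$ describe the state when $q$ was submitted. We have $V_q\preceq V_*$, and the ratio of their determinants is below $2$. Hence $V_*\preceq2V_q$, and so $\sigma_q(p,q)\le\sqrt2\eta$. Applying (6) at that earlier time,
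$$|\mu_q(p)-\mu_q(q)|+\beta\sigma_q(p,q)\le\tau+(1+2\sqrt2)\beta\eta\le\frac\alpha{20}+\frac{4\alpha}5<\alpha.$$
Step 1 would then have kept $q$ out of the pool. This contradiction proves the claim.

By step 3, the $\mu_*$-values of these other points lie in an interval of length $2v$. So the group has at most $2v/\tau+2$ members. Since $v>\alpha/2\ge\tau$, this is at most $4v/\tau=80mv/\alpha$. ∎

*Proof of Theorem 1.* We work on the event of Lemma 1, with $\alpha=\epsilon/5$.

*Safety.* By Lemma 5, each point added to $\hat S$ satisfies $g_i\ge b_i-2\epsilon/5-\epsilon/2\ge h_i$ for all $i$. The labelers ask only about submitted points, and these lie in $\hat S$.

*Expansion.* The stage terminates, because $G$ is finite and the number of cuts is bounded. Take a chain $x_0,\dots,x_l$ from the definition of $\mathcal R$. Choose $x_j'\in G$ within $\epsilon/8$ of $x_j$, with $x_0'=x_0$. Then $g_i(x_j')\ge b_i+7\epsilon/8$, so by Lemma 5 no labeler rejects $x_j'$. Also $\rho(x_j',x_{j+1}')\le\epsilon/2$. By induction every $x_j'$ is processed and accepted, so $x_l\in\hat S$.

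*Cost.* Fix a labeler. A cut uses $O(\log(2m))$ tests, each at resolution at least $r$. A pool point $p$ uses $O(\log(1/\alpha))$ tests, each at resolution at least $v_p/2$. The values $v_p$ are powers of two in $(\alpha/2,4]$.

By Lemmas 3 and 6, the total number of tests over all labelers is polynomial in $M/\epsilon$. So with $\ell=\log(M/(\epsilon\delta))$, a test at resolution $v$ costs $O(\ell\,\omega(v)^{-2})$ questions. The same lemmas bound the cost of our labeler by
$$C\ell^2m^2\Big(\frac1{\omega(\alpha)^2}+\sum_v\frac v{\alpha\,\omega(v/2)^2}\Big),$$
where the sum has $O(\ell)$ terms.

Let $v'$ be the point of $[\epsilon,1]$ nearest to $v$. Then $v\le4v'$ and $v/2\ge v'/20$. By (2), each term of the sum is $O(\Psi(\epsilon))$, and so is $\omega(\alpha)^{-2}$. Summing $m^2$ over the labelers gives $M$. ∎

We now turn to the second stage. Lemmas 3, 4 and 6, and the first claim of Lemma 5, apply to $f$ with $b=0$, because $|f(p)|\le1=v_p$. In particular, $|P|\le240m^2/\alpha$.

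**Lemma 7.** *The tuple built in a round has at most $2m$ points and covers the sample. If the tests are correct, every covered $x$ has $f(x)\le f(p_1)+2\alpha$.*

*Proof.* An appended point covers itself, and appending preserves coverage. So the sample is covered.

An appended point $p_{l+1}$ was uncovered, so $\det U_{l+1}>2\det U_l$. A tuple with $2m+1$ points would have $\log\det U_{2m+1}>2m\log2>m$ with total weight $2m/\alpha^2$. This contradicts Lemma 2(ii).

Let $F_j$ be the value of $f$ at the leader of the class of $p_j$. Then $f(p_1)=F_1\ge F_2\ge\cdots$, and $|f(p_j)-F_j|\le\eta$. If $x$ is covered at index $l$, Cauchy–Schwarz gives
$$f(x)-f(p_l)\le\alpha\|f\|_{U_l}\le\alpha+\Big(\sum_{j<l}\big(f(p_{j+1})-f(p_j)\big)^2\Big)^{1/2}\le\alpha+(F_1-F_l)+2\eta\sqrt{2m}.$$
Hence $f(x)\le F_1+\alpha+(1+2\sqrt{2m})\eta\le F_1+2\alpha$. ∎

*Proof of Theorem 2.* Condition on the history before a round. There are at most $(|P|+1)^{2m}$ tuples of length at most $2m$, and each determines the set it covers. A tuple that covers less than half of the candidates covers the whole sample with probability at most $2^{-s}$.

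A cell has at most $|P|$ rounds, and there are at most $M'$ cells. By the choice of $s$, with probability at least $1-\delta/2$ every round removes at least half of the candidates. Each cell then has $O(\log(m/\alpha))$ rounds. We work on this event and that of Lemma 1.

For any point of $\hat S$, the value of $f$ drops by at most:

- $\alpha$ on passing to the net;
- $\alpha$ on passing to the pool (Lemma 5);
- $2\alpha$ on passing to a finalist (Lemma 7);
- $\alpha$ in the final scan, because the incumbent's value never decreases.

The total is $5\alpha=\zeta$.

Let $\ell=\log(M'/(\zeta\delta))$. The logarithm of the total number of tests is $O(\ell)$. By Lemma 3, the cuts in a cell cost $O(m^2\ell^2\omega(\alpha)^{-2})$ questions. Each of the $O(\ell)$ rounds uses $O(s\log s)=O(m\ell^2)$ tests. By (2), each such test costs $O(\ell\,\omega(\eta)^{-2})=O(m\ell\,\omega(\alpha)^{-2})$ questions. The final scan uses one further test per round. Summing over the cells proves the bound. ∎

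*Proof of Theorem 3.* In every instance we take $h=b-\epsilon$. We use two standard facts. First, two laws on $\{-1,1\}$ with means $a,a'\in[-\frac12,\frac12]$ have KL divergence at most $\frac43(a-a')^2$. Second, if $\mathbb P_0(E)\ge1-\delta$ and $\mathbb P_j(E)\le\delta$, then
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\tfrac12\log(1/\delta). \tag{8}$$

(a) Fix $u$ in the RKHS with $\|u\|\le1$ and $a:=\max u-\min u\in(0,1]$. Let the seed be a maximizer of $u$. For $v\in[2\epsilon/a,1]$, put $g=vu$, and consider the levels
$$b^{(0)}=\min g-\epsilon,\qquad b^{(j)}=\min g+2j\epsilon\quad\text{for }1\le j\le J:=\lfloor av/(2\epsilon)\rfloor.$$
The seed is safe in all these instances. Comparisons are answered perfectly, and identically in every instance. A reference answer has mean $w:=\omega(2v)$ if $g(x)\ge b$, and mean $-w$ otherwise. This satisfies (1), because $|g(x)-b|\le2v$.

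Let $E_j$ be the event that a point with $g<b^{(j)}-\epsilon$ is presented or included in $\hat S$. Instance $0$ has $\mathcal R=D$, so $\mathbb P_0(E_j)\ge1-\delta$. Safety requires $\mathbb P_j(E_j)\le\delta$.

Stop the transcript when such a point is first presented, before the answer is given. The stopped transcript determines $E_j$. Within it, instances $0$ and $j$ differ only on reference questions with $g(x)\in[b^{(j)}-\epsilon,b^{(j)})$. Let $N_j$ count these questions. The chain rule and (8) give
$$\tfrac{16}3w^2\,\mathbb E_0N_j\ge\tfrac12\log(1/\delta).$$
The intervals are disjoint, so $\sum_jN_j\le T$. Since $J\ge av/(4\epsilon)$ and $w\le2\omega(v)$,
$$T\ge c\,\frac v{\epsilon\,\omega(v)^2}\log(1/\delta).$$
By (2), restricting the supremum in (4) to $v\ge2\epsilon/a$ loses at most a factor $(2/a)^2$. This proves (a).

In the remaining parts, $b=-\epsilon$ and the seed is the origin.

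(b) On $\mathbb R^d$, the Matérn norm is equivalent to the Sobolev norm of order $\nu+d/2$. Fix a smooth, compactly supported $\psi$ with $0\le\psi\le1=\psi(0)$. For $s\le1$, any translate of $\psi(\cdot/s)$ has norm $O(s^{-\nu})$. Taking $s\asymp\epsilon^{1/\nu}$ gives $J\asymp\epsilon^{-d/\nu}$ translates $\psi_j$ with $\|3\epsilon\psi_j\|\le1$, whose supports are disjoint, lie in $D$ and avoid the seed.

Instance $0$ has $g=0$, and instance $j$ has $g=-3\epsilon\psi_j$. Answers have mean $\operatorname{sign}(\Delta)\omega(|\Delta|)$, or mean $0$ when $\Delta=0$. The output $\hat S=D$ is required in instance $0$ and forbidden in instance $j$.

These two instances differ only on questions that involve the support of $\psi_j$. Each such question contributes $O(\omega(\epsilon)^2)$ to the divergence, since all gaps are at most $3\epsilon$ in absolute value. A question involves at most two supports. Summing (8) over $j$ proves (b).

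(c) Let $\epsilon\le1/40$ and $g(x)=\langle\theta,x\rangle$, with $\theta\in\{\pm10\epsilon/\sqrt d\}^d$. Answers have mean $\lambda\Delta\in[-\frac12,\frac12]$. Here $\mathcal R=\{x\in D:\langle\theta,x\rangle\ge0\}$.

Suppose one set $\hat S$ is correct for both $\theta$ and $\theta'$. Then, on $D$, $\langle\theta,x\rangle\ge0$ implies $\langle\theta',x\rangle\ge-2\epsilon$. Taking $x=-\theta'/\|\theta'\|$ shows that the angle between $\theta$ and $\theta'$ is acute. Taking $x\perp\theta$ shows that its sine is at most $1/5$. So the two vectors differ in at most $d/50$ coordinates. Decoding $\hat S$ therefore recovers $\theta$ with at most $d/50+\delta d\le0.12d$ wrong coordinates in expectation.

Let $\theta^{(j)}$ be $\theta$ with coordinate $j$ flipped. Every gap equals $\langle\theta,z\rangle$ plus a known constant, with $\|z\|\le2$. Hence
$$\sum_j\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{(j)}})\le CT\lambda^2\epsilon^2/d.$$
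By Assouad's argument and Pinsker's inequality, the expected number of wrong coordinates for a uniform $\theta$ is at least
$$\frac d2\Big(1-\sqrt{CT\lambda^2\epsilon^2/d^2}\Big).$$
Comparing this with $0.12d$ proves (c).

(d) Let the answer be $+1$ exactly when $g(x)\ge b$. For $g=0$ all answers are $+1$, and the algorithm returns $D$ with probability at least $0.9$.

Now let $g(x)=-3\epsilon\langle u,x\rangle$, with $u$ uniform on the unit sphere. Returning $D$ is wrong for every $u$. The answer at $x$ changes only if $\langle u,x\rangle>1/3$. For a fixed $x\in D$ this has probability at most $e^{-d/18}$, by the cap bound $\mathbb P(\langle u,x\rangle\ge t)\le e^{-dt^2/2}$ (Ball, 1997, Lemma 2.2). Coupling the two runs gives $0.9-Te^{-d/18}\le0.1$. ∎

*Proof of Corollary 1.* The lower bounds are Theorem 3(a)–(c). For the upper bounds, stop TieOpt if it exhausts the budget of Theorem 1. It remains to estimate $M_k(\alpha)$, which we do with Lemma 2(i).

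For the linear kernel, one cell and $N=d$ give $M_k(\alpha)=O(d^2\log^2(2d/\alpha))$.

For the squared exponential kernel with length scale $l$, use the features
$$e^{-\|x\|^2/(2l^2)}\,x^a\big/\big(l^{|a|}\sqrt{a!}\big),$$
indexed by multi-indices $a$. Those with $|a|\ge q$ have total squared norm at most $(d/l^2)^q/q!$. So one cell and $N=O(\log^d(1/\alpha))$ suffice, and $M_k(\alpha)$ is polylogarithmic.

For the Matérn kernel, represent $k_x$ by $\xi\mapsto e^{i\langle\xi,x\rangle}$ in $L^2$ of the spectral measure, whose density is $O(\|\xi\|^{-2\nu-d})$. Fix an integer $q>\nu$, and take a cell of diameter at most $s$ containing a point $x_0$. Approximate this function by its Taylor polynomial of degree $q-1$ in $x-x_0$ when $\|\xi\|\le1/s$, and by zero otherwise. The approximants lie in a subspace of dimension at most $q^d$. The squared error is
$$O\Big(\int\min\{1,s\|\xi\|\}^{2q}\,\|\xi\|^{-2\nu-d}\,d\xi\Big)=O(s^{2\nu}).$$
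Choosing $s$ as a small multiple of $\alpha^{1/\nu}$ gives $O(\alpha^{-d/\nu})$ cells, each with $m=O(\log(1/\alpha))$. Thus $M_k(\alpha)=O(\alpha^{-d/\nu}\log^2(1/\alpha))$. Finally, $\Psi(\epsilon)\asymp\epsilon^{-2\kappa}$ for $\kappa\ge1/2$. ∎
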